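# Low-Rank Corrections for Principal Component Analysis: Worst-Case Updates and Exact Unlearning without an Eigengap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper it is determined how many dimensions of an approximate principal subspace must be replaced when one data point is inserted or deleted. For $k$ components in $\mathbb R^d$ and relative error $\varepsilon$, the amortized answer is $\Theta(\min\{k,d-k,\log^2(1/\varepsilon)\})$, with no assumption on the spectrum. It is shown that a deterministic algorithm can limit every single update to $O((\log(1/\varepsilon)+\log\log 4k)^2)$ dimensions. A randomized algorithm whose output distribution depends only on the current data replaces $O(\log^2(d/\varepsilon))$ dimensions in expectation. The error guarantees hold in all unitarily invariant norms at once.

## 1 Introduction

The aim of this paper is to determine how much of a principal component analysis (PCA) has to be redone when one data point is added or removed. It will be shown that exact PCA can be as unstable as possible: one new point can make the top $k$-dimensional eigenspace almost perpendicular to its old position, even for well-conditioned data. However, once a relative error $\varepsilon$ is allowed, on average all but $O(\log^2(1/\varepsilon))$ dimensions can be kept *exactly* as they were, and this order cannot be improved.

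We will also prove two stronger kinds of guarantee at a small extra cost. The first holds at every update, against any adversary. The second leaves the subspace distributed exactly as if it had been computed from scratch, which is the requirement of exact unlearning [9].

Throughout, $1\le k<d$ and $0<\varepsilon\le 1/2$. The input is a sequence of positive semidefinite $d\times d$ matrices
$$S_0=0,\qquad S_t=S_{t-1}\pm a_ta_t^T. \tag{1.1}$$
Inserting or deleting a column of a data matrix $X$ changes both $XX^T$ and the centered scatter matrix in this way. An edge update does the same to a graph Laplacian.

Let $P_V$ be the orthogonal projector onto $V$, let $Q_V=I-P_V$, and list eigenvalues in decreasing order. A $k$-dimensional subspace $V$ is *$\varepsilon$-accurate* for $S$ if
$$\lambda_i(Q_VSQ_V)\le(1+\varepsilon)\lambda_{k+i}(S),\qquad 1\le i\le d-k. \tag{1.2}$$
When $S=XX^T$, the error of $P_VX$ is then within a factor $\sqrt{1+\varepsilon}$ of the best rank-$k$ error in every unitarily invariant norm. Summing over $i$ gives the usual, weaker requirement
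$$\operatorname{tr}(Q_VS)\le(1+\varepsilon)\sum_{i>k}\lambda_i(S). \tag{1.3}$$

Let $s_1\ge\dots\ge s_k$ be the sines of the principal angles between $V$ and $V'$, and put $s_j=0$ for $j>k$. The change from $V$ to $V'$, or *recourse*, is measured by
$$\rho(V,V')=k-\dim(V\cap V'),\qquad \nu(V,V')=\sum_j s_j(V,V').$$
These satisfy $\frac12\|P_V-P_{V'}\|_F^2=\sum_j s_j^2\le\nu\le\rho\le\min\{k,d-k\}$. Our main measure is the strictest one, $\rho$. Any orthonormal basis of $V$ becomes an orthonormal basis of $V'$ after a matrix of rank $\rho$ is added to it.

The stability of unsupervised learning has been studied from several directions. Lattanzi and Vassilvitskii [12] introduced clustering with low recourse. Varma and Yoshida [16] measured the sensitivity of a randomized algorithm by coupling its outputs on neighboring inputs, and Peng and Yoshida [14] bounded the sensitivity of spectral clustering in terms of an eigengap. Ullah et al. [15] used couplings for exact unlearning. Adil and Saranurak [1] studied the time needed to maintain one approximate eigenvector. For gapped spectra, the Davis–Kahan theorem [7] bounds the principal angles, and Beckermann et al. [3] approximate the change in the matrix sign function by a low-rank matrix.

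The closest work is that of Woodruff and Zhou [18], who study (1.3) with recourse $\|P_V-P_{V'}\|_F^2$. For insertion-only integer streams they give total recourse $k^{3/2}\varepsilon^{-2}$ up to logarithmic factors. They also consider counting dimensions, but set that measure aside because it charges fully for tiny rotations. Their treatment of deletions rests on the assertion that a rank-one update moves the exact subspace by $O(1)$ ([18, Lemma 2.3]; see also [17, §7.5.2]). Appendix B gives a counterexample to that assertion. We know of no earlier valid polylogarithmic bound per update, in any of these measures, without a gap assumption.

Since the data need not supply a gap, we create one by slightly changing the inner product. The same device absorbs the error made by leaving most dimensions untouched. Section 2 defines the resulting buffered subspaces. Section 3 establishes their properties, including the main results, Theorems 3.3–3.5. Section 4 gives conclusions. All algorithms work in exact real arithmetic with exact matrix decompositions.

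## 2 Definition of Buffered Subspaces

This section prepares the definition with two lemmas about eigenspaces of a pair of matrices. The spectral and nuclear norms are written $\|\cdot\|$ and $\|\cdot\|_*$.

We first recall some standard facts about principal angles [7]. There are orthonormal bases $v_j$ of $V$ and $v_j'$ of $V'$ such that the spaces $\operatorname{span}(v_j,v_j')$ are mutually orthogonal and the angle between $v_j$ and $v_j'$ has sine $s_j$. This has four consequences.

* **(F1)** The nonzero eigenvalues of $P_V-P_{V'}$ are the nonzero numbers $\pm s_j$. Hence $\rho=\frac12\operatorname{rank}(P_V-P_{V'})$ and $\nu=\frac12\|P_V-P_{V'}\|_*$ are metrics.
* **(F2)** There is an orthogonal matrix $O$ with $OV=V'$ and $\|O-I\|\le2s_1$.
* **(F3)** The subspace $U=\operatorname{span}(v_1',\dots,v_q',v_{q+1},\dots,v_k)$ has $\rho(V,U)\le q$ and $s_j(U,V')=s_{q+j}(V,V')$. For $q\ge k$ take $U=V'$.
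* **(F4)** The number $s_j$ is the minimum, over subspaces of $V$ of codimension $j-1$, of the maximum of $\operatorname{dist}(x,V')/\|x\|$ on that subspace. Hence an invertible map multiplies $s_j$ by at most its condition number.

Any pair $S\succeq0$, $H\succ0$ can be diagonalized as
$$S=Y\Sigma Y^T,\qquad H=YY^T,\qquad \Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d).$$
Then $SH^{-1}=Y\Sigma Y^{-1}$. We call the $\sigma_i$ the *eigenvalues* of $(S,H)$. Split $Y=(Y_1\ Y_2)$ and $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ after index $k$. The column space of $Y_1$ is called a *leading subspace*. It is unique if $\sigma_k>\sigma_{k+1}$. If $\operatorname{rank}S\le k$, the leading subspaces are exactly the $k$-dimensional subspaces containing the range of $S$.

A *change of size $r$* replaces $(S,H)$ by another such pair $(S',H')$ in one of two ways. Either $S'=S\pm aa^T$, $H'=H$ and $r=1$, or $S'=S$ and $\operatorname{rank}(H'-H)\le r$. The number of $\sigma_i$ above $\mu$ is the number of positive eigenvalues of $S-\mu H$, so it changes by at most $r$. This gives the interlacing inequalities
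$$\sigma_{i+r}'\le\sigma_i,\qquad \sigma_{i+r}\le\sigma_i'. \tag{2.1}$$

From now on $0<\delta\le1/10$ and $L=\lceil\log_2(2/\delta)\rceil$. The first lemma applies the known decay of singular values under low displacement rank [4]. Its proof is given in Appendix A.

**Lemma 2.1.** *Suppose $(S',H')$ comes from $(S,H)$ by a change of size $r$, where $\frac12I\preceq H,H'\preceq2I$. Suppose also that $\sigma_k>0$ and $\sigma_k\ge(1+\delta)\sigma_{k+1}$. Let $V,V'$ be leading subspaces of the two pairs. Then for each integer $m\ge0$ and $q=(mL+1)r$,*
$$s_{q+1}(V,V')\le4\cdot3^{-m},\qquad \sum_{j>q}s_j(V,V')\le6rL\,3^{-m}.$$

Thus most angles are tiny, although they need not vanish. The next lemma shows that a slightly wrong subspace, after one step of subspace iteration, is exactly right for a slightly different $H$.

**Lemma 2.2.** *Suppose $\frac12I\preceq H\preceq2I$, $\sigma_k>0$, and $V$ is a leading subspace of $(S,H)$. Let $U$ be $k$-dimensional with $s_1(U,V)\le1/12$. Then $V'=SH^{-1}U$ is a leading subspace of a pair $(S,H')$ with the same eigenvalues as $(S,H)$, and*
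$$\|H'-H\|\le40s_1(U,V),\qquad \|H'-H\|_*\le40\nu(U,V),\qquad \nu(V',V)\le6\nu(U,V).$$

*Proof.* The condition number of $Y$ is at most 2, and $Y^{-1}V=\mathbb R^k\times\{0\}$. By (F4), $Y^{-1}U$ is the graph $\{(c,Fc)\}$ of a matrix $F$. The singular values of $F$ are the tangents of the angles between $Y^{-1}U$ and $Y^{-1}V$, so
$$\|F\|\le3s_1(U,V)\le\tfrac14,\qquad \|F\|_*\le3\nu(U,V).$$
The subspace $Y^{-1}V'=\Sigma Y^{-1}U$ is the graph of $K=\Sigma_2F\Sigma_1^{-1}$. Since $\|\Sigma_2\|\|\Sigma_1^{-1}\|\le1$, both norms of $K$ are at most those of $F$. By (F4), $\nu(V',V)\le2\|K\|_*\le6\nu(U,V)$.

Put
$$N=\begin{pmatrix}0&-F^T\\K&0\end{pmatrix},\qquad g(z)=(1+z)(1-z^2)^{-1/2},\qquad T=g(N).$$
The Taylor coefficients of $g$ lie in $[0,1]$ and $\|N\|\le1/4$, so the series for $T$ converges. The matrix $N\Sigma$ is skew-symmetric, which means $\Sigma N^T=-N\Sigma$. Since $g(z)g(-z)=1$,
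$$T\Sigma T^T=g(N)g(-N)\Sigma=\Sigma.$$
Therefore $YT$ diagonalizes the pair $(S,H')$, where $H'=YTT^TY^T$, with the same $\Sigma$. Since $N^2$ is block diagonal, $T$ maps $\mathbb R^k\times\{0\}$ onto the graph of $K$. So the first $k$ columns of $YT$ span $V'$.

Let $|\cdot|$ be either norm. We have $\|T\|\le4/3$ and $|T-I|\le\frac43|N|\le\frac83|F|$. Consequently
$$|H'-H|\le\|Y\|^2(1+\|T\|)\,|T-I|\le13|F|.\qquad\square$$

Lemma 2.1 needs a gap, and Lemma 2.2 preserves any gap that is present. This leads to the definition.

**Definition 2.3.** A matrix $H\succ0$ is a *$\delta$-buffer* for $(S,V)$ if $V$ is a leading subspace of $(S,H)$ and the eigenvalues of this pair satisfy $\sigma_k\ge(1+\delta)\sigma_{k+1}$. In this case $V$ is called a *buffered subspace* of $S$.

## 3 Properties of the Buffered Subspaces

First we show that a buffer near $I$ certifies accuracy, and that a buffered subspace can be repaired cheaply after a change. Then we derive the deterministic and randomized algorithms. Finally we prove the lower bound.

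**Theorem 3.1.** *Let $V$ be a leading subspace of $(S,H)$, and let $\eta=\|H-I\|\le1/3$.*

*(a) The subspace $V$ is $3\eta$-accurate for $S$.*

*(b) If $H$ is a $\delta$-buffer for $(S,V)$, then $(S,V)$ has a $\delta$-buffer $H'$ with $\|H'-I\|\le3\eta$ and $\operatorname{rank}(H'-I)\le2k$.*

*Proof.* The squared singular values of $Y$, and hence those of $Y_1$ and $Y_2$, lie in $[1-\eta,1+\eta]$.

(a) Since $Q_VSQ_V=Q_VY_2\Sigma_2Y_2^TQ_V$, we have
$$\lambda_i(Q_VSQ_V)\le(1+\eta)\sigma_{k+i}\le\frac{1+\eta}{1-\eta}\lambda_{k+i}(S)\le(1+3\eta)\lambda_{k+i}(S).$$

(b) Let $W$ be the column space of $Y_2$, and put $H'=Y_1Y_1^T/(1+\eta)+P_W$. Since $\|Y_2Y_2^T-P_W\|\le\eta$, we get $\|H'-H\|\le2\eta$. Also $H'-I=Y_1Y_1^T/(1+\eta)-Q_W$ has rank at most $2k$.

The pair $(S,H')$ is diagonalized by the columns of $Y_1/\sqrt{1+\eta}$ together with an orthonormal eigenbasis of $Y_2\Sigma_2Y_2^T$ in $W$. The first group has eigenvalues at least $(1+\eta)\sigma_k$, and the second has eigenvalues at most $(1+\eta)\sigma_{k+1}$. So $H'$ is a $\delta$-buffer. $\square$

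The next theorem is the basic step of the deterministic algorithms. We call its construction a *repair*.

**Theorem 3.2.** *Let $H$ be a $\delta$-buffer for $(S,V)$. Suppose $(S',H^\circ)$ comes from $(S,H)$ by a change of size $r$, and $\|H-I\|,\|H^\circ-I\|\le1/3$. Then there are a subspace $V'$ and a $\delta$-buffer $H'$ for $(S',V')$ such that*
$$\|H'-H^\circ\|\le3\delta,\qquad \|H'-H^\circ\|_*\le4r\delta,$$
$$\rho(V,V')\le(2L^2+4)r,\qquad \nu(V,V')\le(6L+2)r.$$

*Proof.* Suppose first that $S$ or $S'$ has rank below $k$. Then both have rank at most $k$, and $V$ contains the range of $S$. Take $H'=H^\circ$. If $V$ contains the range of $S'$, keep it. Otherwise $S'=S+aa^T$ and $\operatorname{rank}S<k$. In that case let $V'$ be spanned by $a$ and a hyperplane of $V$ containing the range of $S$.

Now let both ranks be at least $k$. Write $S'=Y\Sigma'Y^T$ and $H^\circ=YY^T$, with leading subspace $\widehat V$. We first restore the gap. Let
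$$\widehat H=Y\operatorname{diag}(c_i)Y^T,\qquad c_i=\begin{cases}(1+\delta)^{-1},&k-r<i\le k,\\1+\delta,&k<i\le k+r,\\1,&\text{otherwise.}\end{cases}$$
The eigenvalues of $(S',\widehat H)$ are the numbers $\sigma_i'/c_i$. For $i\le k<j$ we claim that $\sigma_i'/c_i\ge(1+\delta)\sigma_j'/c_j$. This is immediate if $c_i\ne1$ or $c_j\ne1$. Otherwise $i\le k-r$ and $j>k+r$, and (2.1) gives
$$\sigma_i'\ge\sigma_k\ge(1+\delta)\sigma_{k+1}\ge(1+\delta)\sigma_j'.$$
Thus $\widehat H$ is a $\delta$-buffer for $(S',\widehat V)$. The difference $\widehat H-H^\circ$ has rank at most $2r$ and norm at most $4\delta/3$. In particular $\frac12I\preceq\widehat H\preceq2I$.

Next we discard the small angles. Apply Lemma 2.1 to $(S,H)$ and $(S',H^\circ)$ with $m=2L$, so that $q=(2L^2+1)r$. Since $L\ge5$ and $\delta\ge2^{1-L}$, we have $6L\,9^{-L}\le\delta/40$. By (F3) there is a subspace $U$ with
$$\rho(V,U)\le q,\qquad s_1(U,\widehat V)\le\delta/40,\qquad \nu(U,\widehat V)\le r\delta/40.$$
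Let $V'=S'\widehat H^{-1}U$. Lemma 2.2 supplies a $\delta$-buffer $H'$ for $(S',V')$ with $\|H'-\widehat H\|\le\delta$ and $\|H'-\widehat H\|_*\le r\delta$. Both bounds on $H'-H^\circ$ follow.

Lemma 2.1 with $m=0$ gives $\nu(V,\widehat V)\le(6L+1)r$, and Lemma 2.2 gives $\nu(\widehat V,V')\le r$. This proves the bound on $\nu$.

Finally, $S'\widehat H^{-1}-SH^{-1}$ has rank at most $3r$. So the two maps agree on a subspace of $U\cap V$ of dimension at least $k-q-3r$. The map $SH^{-1}$ is a bijection of $V$, so it sends that subspace injectively into $V\cap V'$. Hence $\rho(V,V')\le q+3r$. $\square$

Repeated repairs make $H$ drift away from $I$. However, deleting a term from the spectral decomposition of $H-I$ is itself a change of size 1, so further repairs can remove the drift. The analysis in part (b) below is a matrix version of the harmonic-sum argument for always emptying the largest pile [8].

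**Theorem 3.3.** *For every sequence (1.1), $\varepsilon$-accurate subspaces $V_t$ can be maintained deterministically and online with either of the following guarantees.*

*(a) With $L=\lceil\log_2(66/\varepsilon)\rceil$, for every $n$,*
$$\sum_{t\le n}\rho(V_{t-1},V_t)\le(4L^2+8)n,\qquad \sum_{t\le n}\nu(V_{t-1},V_t)\le(12L+4)n.$$

*(b) With $\kappa=\sum_{j=1}^{12k}1/j$ and $L=\lceil\log_2(384\kappa/\varepsilon)\rceil$, for every $t$,*
$$\rho(V_{t-1},V_t)\le4L^2+8,\qquad \nu(V_{t-1},V_t)\le12L+4.$$

*Proof.* Start with any $V_0$ and $H=I$, which is a $\delta$-buffer because $S_0=0$. Write $E=H-I$. We will keep $\|E\|\le\varepsilon/3$ before and after every repair. Then Theorem 3.2 always applies, and Theorem 3.1(a) gives accuracy.

(a) Take $\delta=\varepsilon/33$. At each update, change $S$ and repair. Then, as long as $\|E\|>8\delta$, set to zero all eigenvalues of $E$ of modulus above $8\delta$ and repair.

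Every repair has $\|H^\circ-I\|\le8\delta$, so $\|E\|\le11\delta=\varepsilon/3$ throughout. The repair after a change of $S$ raises $\|E\|_*$ by at most $4\delta$. Zeroing $r$ eigenvalues and repairing lowers it by at least $8r\delta-4r\delta=4r\delta$. So at most $n$ eigenvalues are zeroed during $n$ updates, and all the changes have total size at most $2n$. Theorem 3.2 and the triangle inequality give the bounds.

(b) Take $\theta=\varepsilon/12$ and $\delta=\theta/(16\kappa)$. At each update do the following.

1. Change $S$ and repair.
2. Set to zero one eigenvalue of $E$ of largest modulus and repair.

After each phase of $12k$ updates, replace $H$ as in Theorem 3.1(b), which leaves $V$ unchanged. Every update makes two changes of size 1, so only the bound on $\|E\|$ needs proof.

Count time from the start of a phase, and assume that
$$\operatorname{rank}E_0\le2k,\qquad\|E_0\|\le3\theta. \tag{3.1}$$
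This holds in the first phase. Let $f_j(E)$ be the average of the $j$ largest singular values of $E$, padded with zeros if $j>d$. Since $jf_j$ is a norm bounded by the nuclear norm, a repair raises $f_j$ by at most $4\delta/j$. After the largest singular value is removed, the new $f_j$ is at most the old $f_{j+1}$. Therefore
$$f_j(E_t)\le f_{j+1}(E_{t-1})+8\delta/j.$$
Iterating from $j=1$ gives, for $t\le12k$,
$$\|E_t\|\le f_{t+1}(E_0)+8\delta\kappa=f_{t+1}(E_0)+\theta/2.$$
Thus $\|E_t\|\le7\theta/2$. After step 1 of the next update the norm is at most $7\theta/2+3\delta\le4\theta=\varepsilon/3$, and zeroing an eigenvalue does not increase it. By induction, all repairs in the phase are valid.

At the end of the phase, $f_{12k+1}(E_0)\le6k\theta/(12k)=\theta/2$, so $\|E_{12k}\|\le\theta$. Theorem 3.1(b) then restores (3.1). $\square$

These algorithms remember the past through $H$. In the next theorem a random $H$ supplies the gap, and a second random matrix absorbs the small angles. We use Minami's estimate [13] in its form for a general fixed matrix [6]:

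*If $M$ is a fixed real symmetric $d\times d$ matrix, and $\Delta$ is diagonal with independent entries having compactly supported densities bounded by $b$, then for every bounded interval $J$,*
$$\Pr[M+\Delta\text{ has at least two eigenvalues in }J]\le(\pi b|J|d)^2. \tag{3.2}$$

**Theorem 3.4.** *There is a randomized algorithm $\mathcal A$ whose output $\mathcal A(S)$ is almost surely $\varepsilon$-accurate for $S$, with the following property. For all positive semidefinite $S$ and $S'=S\pm aa^T$, and all $0<\gamma\le1/2$, the two runs can be coupled so that*
$$\rho(\mathcal A(S),\mathcal A(S'))=O\!\left(\log^2\frac d{\varepsilon\gamma}\right)$$
*with probability at least $1-\gamma$. Taking $\gamma=1/d$ gives $\mathbb E\rho=O(\log^2(d/\varepsilon))$.*

*Proof.* Let $\zeta=\varepsilon/(240d)$. The algorithm makes three independent random choices:

* a diagonal matrix $H$ with independent entries uniform on $[1-\varepsilon/6,1+\varepsilon/6]$;
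* a matrix $G$ uniform on the cube $\mathcal C=\{G:|G_{ij}-I_{ij}|\le\zeta\text{ for all }i,j\}$;
* independent standard Gaussian vectors $g_1,\dots,g_k$.

If $S$ has rank $p<k$, it returns $\operatorname{range}(S)+\operatorname{span}(g_1,\dots,g_{k-p})$. Otherwise it takes a leading subspace $V$ of $(S,H)$ and returns
$$\mathcal A(S)=SH^{-1}GV.$$

*Accuracy.* In the first case the error is zero. In the second, $s_1(GV,V)\le\|G-I\|\le d\zeta$. By Lemma 2.2, the output is a leading subspace of some $(S,H')$ with $\|H'-I\|\le\varepsilon/6+40d\zeta=\varepsilon/3$. So Theorem 3.1(a) applies.

*Small rank.* If one of the two ranks is below $k$, use the same random choices in both runs. The ranges are nested and their dimensions differ by at most one. At rank $k$ the output is the range itself. Hence $\rho\le1$. From now on both ranks are at least $k$, and both runs use the same $H$ and $g_i$.

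*The gap.* Scale so that $\lambda_k(S)=1$, which gives $\sigma_k\in[1/2,2]$. Let $\delta\le1/16$, and suppose that $\sigma_k<(1+\delta)\sigma_{k+1}$. Then both numbers lie in $(\mu,\mu+4\delta]$ for some multiple $\mu$ of $2\delta$ in $[1/4,2]$. There are at most $1/\delta$ such multiples.

For this $\mu$, the matrix $S-\mu H=Y(\Sigma-\mu I)Y^T$ has two eigenvalues in $(0,8\delta]$, by the min–max principle and $\|Y\|^2\le2$. For each fixed $\mu\ge1/4$, the diagonal entries of $\mu H$ have densities at most $12/\varepsilon$. By (3.2) and a union bound,
$$\Pr[\sigma_k<(1+\delta)\sigma_{k+1}]\le\frac1\delta\left(\frac{96\pi d\delta}\varepsilon\right)^2\le\frac{10^5d^2\delta}{\varepsilon^2}.$$
In particular, the leading subspaces $V$ of $(S,H)$ and $V'$ of $(S',H)$ are almost surely unique. Choose $\delta=\gamma\varepsilon^2/(2\cdot10^5d^2)$. The gap then fails with probability at most $\gamma/2$. On that event let the second run use $G'=G$.

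*The coupling.* Fix an $H$ for which the gap holds. By Lemma 2.1, (F3) and (F2), for every $m$ there are a subspace $U$ and an orthogonal matrix $O$, not depending on $G$, with
$$\rho(V,U)\le mL+1,\qquad OU=V',\qquad\|O-I\|\le8\cdot3^{-m}.$$
Put $G'=GO^T$ if this matrix lies in $\mathcal C$. Otherwise draw $G'$ uniformly from $\mathcal C\setminus\mathcal CO^T$. Multiplication by $O^T$ preserves volume, so $G'$ is exactly uniform on $\mathcal C$, whatever $H$ is.

Since $\|G\|\le2$, every entry of $GO^T-G$ has modulus at most $16\cdot3^{-m}$. Hence
$$\Pr[GO^T\notin\mathcal C]\le16d^23^{-m}/\zeta,$$
which is at most $\gamma/2$ for some $m=O(\log(d/(\varepsilon\gamma)))$.

When $G'=GO^T$, the two outputs are $SH^{-1}GV$ and $S'H^{-1}GU$. The maps $SH^{-1}G$ and $S'H^{-1}G$ differ by rank at most one, and the first is injective on $V$. As in Theorem 3.2, the outputs share at least $k-(mL+1)-1$ dimensions. Thus $\rho\le mL+2$. $\square$

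The coupling replaces the random choices by new ones with the same joint law. It can therefore be applied step by step along any sequence (1.1) fixed in advance. At time $t$ the subspace and the current random choices are distributed as in a fresh run on $S_t$. So a data point can be unlearned exactly by a correction of expected rank $O(\log^2(d/\varepsilon))$.

It remains to show that the dependence on $\varepsilon$ is optimal. The lower bound needs only the weaker requirement (1.3).

**Theorem 3.5.** *For each of the following two statements there are $S\succeq0$ and $S'=S+aa^T$ such that the statement holds for all $V,V'$ satisfying (1.3) for $S,S'$ respectively.*

*(a) $\rho(V,V')\ge\min\{k,\ d-k,\ \lfloor(\ln(1/\varepsilon)/33)^2\rfloor\}$.*

*(b) $\nu(V,V')\ge\sum_js_j^2(V,V')\ge\frac14\min\{k,\ d-k,\ \lfloor\ln(1/\varepsilon)/10\rfloor\}$.*

*Proof.* In each part let $q$ be the stated minimum, and assume $q\ge1$. Take $D$ and $a$ from Lemma B.1, with $h$ chosen below. Set
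$$S=(2I+D)\oplus3I_{k-q}\oplus0_{d-k-q},$$
and extend $a$ by zeros. Both $S$ and $S'$ have $\lambda_k-\lambda_{k+1}\ge2e^{-qh}$ and $\sum_{i>k}\lambda_i\le2q$. Let $V_*,V_*'$ be their exact top eigenspaces.

Let $p_i$ be the diagonal entries of $P_V$ in an eigenbasis of $S$. Then $\sum_{i\le k}(1-p_i)=\sum_{i>k}p_i=\sum_js_j^2(V,V_*)$. By (1.3),
$$2q\varepsilon\ge\sum_{i\le k}\lambda_i(1-p_i)-\sum_{i>k}\lambda_ip_i\ge2e^{-qh}\sum_js_j^2(V,V_*).$$
So $\sum_js_j^2(V,V_*)\le\omega^2$, where $\omega^2=q\varepsilon e^{qh}$. The same holds for $V'$ and $V_*'$.

(a) Take $h=q^{-1/2}$, so that $\tanh(h/4)\ge h/5$. By Lemma B.1 and (F1), $P_{V_*}-P_{V_*'}$ has $2q$ singular values that are at least $e^{-\pi^2\sqrt q}/(25q^2)$. This number exceeds $2\omega$, because $\varepsilon\le e^{-33\sqrt q}$ and $50q^{5/2}\le e^{6\sqrt q}$. The matrix $P_V-P_{V'}$ is within $2\omega$ of $P_{V_*}-P_{V_*'}$ in spectral norm. Hence its rank is at least $2q$, and $\rho\ge q$.

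(b) Take $h=6$. Lemma B.1 gives $\sum_js_j^2(V_*,V_*')\ge0.64q$, while $\varepsilon\le e^{-10q}$ gives $\omega\le0.15\sqrt q$. The triangle inequality for the Frobenius norm yields
$$\Big(\sum_js_j^2(V,V')\Big)^{1/2}\ge0.8\sqrt q-2\omega\ge\tfrac12\sqrt q.\qquad\square$$

When the floors vanish, a constant lower bound comes from $S=I_k\oplus0$ and $a=2e_{k+1}$. There $V$ must be the range of $S$, and (1.3) forces $s_1^2(V,V')\ge5/8$.

After $S$ is built, alternately inserting and deleting $a$ incurs these costs at every step. This is so even for a randomized algorithm that knows the whole sequence. Together with the trivial bound $\rho\le\min\{k,d-k\}$, Theorem 3.3(a) is therefore optimal up to a constant factor for all $k$, $d$ and $\varepsilon$.

## 4 Conclusion

Buffered subspaces have been defined and used to show that approximate PCA needs only corrections of polylogarithmic rank, whatever the spectrum and the size of the data. The optimal amortized rank is $\Theta(\min\{k,d-k,\log^2(1/\varepsilon)\})$. The same order is attained at every update when $\varepsilon\le1/\log(4k)$, and in expectation with exact unlearning when $\varepsilon\le1/d$. For larger $\varepsilon$ we have not decided whether the $\log\log k$ term in Theorem 3.3(b) or the $\log d$ term in Theorem 3.4 is necessary.

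## Appendices

### A Proof of Lemma 2.1

The argument is the alternating-direction construction described in [4], with dyadic shifts.

*Proof.* Let $Y,Y'$ diagonalize the two pairs, and scale $S$ and $S'$ so that $\sigma_k=1$. Put $Z=(Y')^{-1}Y_1$. Then $\|Z\|\le2$, and
$$\Sigma'Z-Z\Sigma_1=(Y')^{-1}\big(S'(H')^{-1}-SH^{-1}\big)Y_1$$
has rank at most $r$.

Let $Z_2$ consist of the rows of $Z$ with index above $k$. For $x=Y_1c=Y'Zc$ we have $\operatorname{dist}(x,V')\le\sqrt2\|Z_2c\|$ and $\|x\|\ge\|c\|/\sqrt2$. By (F4), $s_j(V,V')$ is at most twice the $j$-th singular value of $Z_2$.

Let $Z_3$ consist of the rows of $Z$ with index above $k+r$. If there are none, then $\operatorname{rank}Z_2\le r$ and the lemma is immediate. Otherwise define
$$A=\operatorname{diag}(1-\sigma_i')_{i>k+r},\qquad B=\Sigma_1-I\succeq0.$$
By (2.1), $\sigma_i'\le\sigma_{k+1}\le1/(1+\delta)$ for $i>k+r$. So the diagonal entries of $A$ lie in $[\delta/2,1]\subseteq[2^{-L},1]$. Also $AZ_3+Z_3B$ has rank at most $r$.

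For $p>0$ let $\phi_p(x)=(x-p)/(x+p)$. Every matrix $M$ of the same shape as $Z_3$ satisfies
$$M-\phi_p(A)M\phi_p(B)=2p\,(A+pI)^{-1}(AM+MB)(B+pI)^{-1}.$$
Suppose $AM+MB$ has rank at most $r$. Then replacing $M$ by $\phi_p(A)M\phi_p(B)$ changes $M$ by rank at most $r$. It also preserves the rank condition, because $AM+MB$ is replaced by $\phi_p(A)(AM+MB)\phi_p(B)$.

Start from $M=Z_3$ and make this replacement $m$ times for each $p\in\{1,\frac12,\dots,2^{1-L}\}$. We have $|\phi_p|\le1$ on $[0,\infty)$ and $|\phi_p|\le1/3$ on $[p/2,p]$, and these intervals cover $[2^{-L},1]$. So the final matrix has norm at most $2\cdot3^{-m}$, and it differs from $Z_3$ by rank at most $mLr$.

Restoring the $r$ omitted rows shows that $Z_2$ is within $2\cdot3^{-m}$ of a matrix of rank at most $(mL+1)r$. This proves the first inequality. Grouping the remaining indices in blocks of length $Lr$ gives
$$\sum_{j>q}s_j\le4Lr\sum_{i\ge m}3^{-i}=6Lr\,3^{-m}.\qquad\square$$

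### B Examples in which one update moves every component

Large changes of spectral projections under rank-one perturbations are known from Krein's example [11] and Anderson's orthogonality catastrophe [2]. The following finite examples have the quantitative properties needed in Theorem 3.5. They use the eigenvector formula for a rank-one modification [5] and Löwner's formula for recovering the modification from two spectra, as in [10].

**Lemma B.1.** *Let $q\ge1$, $h>0$, $x_u=e^{-uh}$, and*
$$D=\operatorname{diag}(x_1,\dots,x_q,-x_{1/2},\dots,-x_{q-1/2}).$$
*There is $a\in\mathbb R^{2q}$ such that $D+aa^T$ has the same spectrum as $-D$. The sines of the angles between the positive eigenspaces of $D$ and $D+aa^T$ satisfy*
$$s_q\ge\frac{\tanh^2(h/4)}q\,e^{-\pi^2/h},\qquad\sum_{j=1}^qs_j^2\ge q\tanh^4(h/4).$$

*Proof.* Let $d_i$ be the diagonal entries of $D$, and put $R(z)=\prod_i(z+d_i)/(z-d_i)$. The zeros and poles of $R$ alternate, and the rightmost of them is a zero. So all residues are negative, and there are $a_i>0$ with
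$$R(z)=1-\sum_i\frac{a_i^2}{z-d_i}=\frac{\det(zI-D-aa^T)}{\det(zI-D)}.$$
This proves the claim about the spectrum.

Let $u_j$ be a unit eigenvector of $D+aa^T$ for the eigenvalue $-d_j$. Applying the determinant formula to $D=(D+aa^T)-aa^T$, and using $1/R(z)=R(-z)$, gives
$$1+\sum_j\frac{(a^Tu_j)^2}{z+d_j}=\frac1{R(z)}=1+\sum_j\frac{a_j^2}{z+d_j}.$$
So we may choose signs with $a^Tu_j=-a_j$. The eigenvector equation then reads $(d_i+d_j)\,e_i^Tu_j=a_ia_j$.

The vectors $e_1,\dots,e_q$ span the old positive eigenspace, and $u_1,\dots,u_q$ span the new negative eigenspace. Hence the required sines are the singular values of the $q\times q$ matrix
$$Z_{ij}=\frac{a_ia_j}{x_i+x_j}=\sqrt{w_i}\,\Gamma_{ij}\sqrt{w_j},\qquad w_i=\frac{a_i^2}{2x_i},\qquad\Gamma_{ij}=\frac{2\sqrt{x_ix_j}}{x_i+x_j}.$$

Put $\tau(u)=\tanh(hu/2)$. Evaluating the residue of $R$ at $x_i$ gives
$$w_i=\tau(\tfrac12)\prod_{n=1}^{i-1}\frac{\tau(n+\frac12)}{\tau(n)}\prod_{n=1}^{q-i}\frac{\tau(n-\frac12)}{\tau(n)}.$$
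The function $\tau$ is increasing and at most 1. So the first product is at least 1. In the second product, each numerator after the first is at least the preceding denominator, so that product is at least $\tau(\frac12)$. Thus $w_i\ge\tanh^2(h/4)$. Since $Z_{ii}=w_i$, the bound on $\sum_js_j^2$ follows.

By Cauchy's determinant formula, the principal minor of $\Gamma$ on an index set is the product of $\tau(j-i)^2$ over its pairs $i<j$. Hence $\Gamma$ is positive definite, and
$$(\Gamma^{-1})_{ii}=\prod_{j\ne i}\tau(|j-i|)^{-2}\le\exp\left(\frac4h\int_0^\infty\ln\coth\frac t2\,dt\right)=e^{\pi^2/h}.$$
Therefore $\lambda_{\min}(\Gamma)\ge1/\operatorname{tr}\Gamma^{-1}\ge e^{-\pi^2/h}/q$, which gives the bound on $s_q$. $\square$

Now take $q=k$, $d=2k$, $S=2I+D$ and $S'=S+aa^T$. All eigenvalues of both matrices lie in $[1,3]$, and both top eigenspaces $V_*,V_*'$ are unique. Yet
$$\|P_{V_*}-P_{V_*'}\|_F^2\ge2k\tanh^4(h/4),$$
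which tends to the largest possible value $2k$ as $h\to\infty$. Thus exact PCA admits no recourse bound independent of $k$, even when the condition number is at most 3.
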